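\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\cut}{\mathrm{cut}}

\title{Learning Regular Languages over Real Alphabets\\ from Algebraic Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mens and Maler showed that automata guarded by intervals can be learned with a number of queries independent of the alphabet, if the teacher returns minimal counter-examples. We show that neither the intervals nor the minimality is needed. It suffices that the teacher treat the conjecture and the target symmetrically and that its answers be algebraic functions of their parameters. For a class with $k$ real parameters and VC dimension $v$, and answers with $\ell$ coordinates of degree $\Delta$, sampling conjectures from the posterior identifies the target exactly after $O(kv\ell\log(kv\ell\Delta))$ expected equivalence queries, under every prior. The bound is optimal, and a randomized learner attains it in the worst case on every finite subclass. Consequently, automata with arbitrary polynomial guards over $\R^d$ are learnable with polynomially many queries, whatever the precision of their constants. A finite bound holds in every o-minimal structure. Neither assumption on the teacher can be dropped.
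\end{abstract}

\section*{Introduction}

This paper proves a general theorem on the exact learning of languages whose description contains unknown real numbers. Its main application is to symbolic automata over $\R^d$ whose guards are Boolean combinations of polynomial inequalities. We show that they can be learned with a number of equivalence queries which is polynomial in the size of the automaton and in the dimension, and which does not depend on the values or the precision of the constants. Every conjecture belongs to the class being learned, and there are no membership queries. The teacher may select its counter-examples by any fixed first-order rule of modest complexity, even one designed to be unhelpful. We first explain where the question comes from.

Mens and Maler \cite{MM15} adapted the $L^*$ algorithm \cite{Ang87} to automata whose transitions are labeled by intervals. They sketched an extension to guards built from finitely many axis-parallel cones in $\R^d$. The cost of their algorithm depends on the number of transitions and not on the alphabet, because their teacher returns a \emph{minimal} counter-example, whose letters display the unknown endpoints. They noted that this assumption is strong and proposed to relax it. Their work thus raises two questions: for which guards, and for which teachers, is the cost of learning independent of the alphabet?

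Later work on symbolic automata mostly went back to arbitrary counter-examples. There are generic algorithms whose cost is inherited from a procedure for generalizing or learning single guards \cite{DD17,AD18}, and specific ones for integer and rational intervals \cite{CDYS17,HMRT25}. In that model the learner must pay for every bit of every constant, since thresholds with $b$ bits have Littlestone dimension $\Theta(b)$ \cite{Lit88}. Least counter-examples over small alphabets were studied in \cite{IJ91,BBS00}, where the general upper bound is the logarithm of the size of the class.

The work closest to ours is that of Braverman, Livni, Mansour, Moran and Nissim \cite{BLMMN26}, which extends the result of Angluin and Dohrn on random counter-examples \cite{AD17}. They call a teacher \emph{symmetric} if its answer does not change when the conjecture and the target are exchanged. They prove that a finite class can be learned from any symmetric teacher with $O(\mathrm{Ldim})$ expected queries, where $\mathrm{Ldim}$ is the Littlestone dimension, and that some symmetric teacher forces $\Omega(\mathrm{Ldim})$. Symmetry alone therefore leaves the dependence on the precision in place.

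We add one assumption, that each coordinate of the answer is an algebraic function of the parameters of the two languages. Under this assumption the VC dimension takes the place of the Littlestone dimension (Theorem~\ref{th:main}), with a bound that cannot be improved (Theorem~\ref{th:lower}). The estimates of Goldberg and Jerrum \cite{GJ95}, which give PAC learnability for classes parameterized by real numbers, then yield exact learnability as well. We know of no earlier bound independent of the constants for general linear or polynomial guards.

The reason is a dichotomy. Apart from a few exceptional values, a number that depends algebraically on two parameter vectors imposes a new equation on at least one of them. By symmetry, at least half of the time it is the target that receives the equation, and this can happen only a bounded number of times. The exceptional values are handled by halving. Both the use of symmetry and the passage through the minimax theorem follow \cite{BLMMN26}. Drawing the conjecture from the posterior, so that it is exchangeable with the target, is Thompson sampling \cite{Tho33,RV14}. The dichotomy and the weighted dimension count built on it are new. All our bounds concern the number of queries, and we make no claim about running time.

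Section~\ref{S:teachers} defines classes and teachers. Section~\ref{S:automata} shows that natural teachers for symbolic automata are algebraic. Section~\ref{S:algorithm} presents the algorithm and a generic way to analyze it. Section~\ref{S:main} proves the main theorem, and Section~\ref{S:omin} treats transcendental guards. Section~\ref{S:complexity} contains the lower bounds.

\section{Learning from Counter-Examples}\label{S:teachers}

Let $\Sigma\subseteq\R^d$. A word with $j$ letters has $jd$ real \emph{coordinates}. All sets and maps below are Borel, and logarithms are in base $2$.

\begin{defi}[Parametric Class]
A \emph{class with $k$ parameters} is a standard Borel space $\C$ of \emph{candidates}. Each $c\in\C$ has a language $L_c\subseteq\Sigma^*$ and a parameter vector $\theta_c\in\R^k$.
\end{defi}

\noindent The parameter vector need not determine the language. A candidate may also contain discrete data, such as a transition graph.

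\begin{defi}[Teacher]
A \emph{teacher} is a map $\tau$ on $\C\times\C$ such that $\tau(h,c)=\yes$ if $L_h=L_c$, and otherwise $\tau(h,c)$ is a word on which $L_h$ and $L_c$ differ. The teacher is:
\begin{itemize}
\item \emph{Symmetric} if $\tau(h,c)=\tau(c,h)$ for all $h,c$;
\item \emph{Of length $\ell$} if its counter-examples have at most $\ell$ coordinates;
\item \emph{Algebraic of degree $\Delta$} if there is a finite set $\Q$ of real polynomials $Q(\theta,\theta',t)$, whose degrees sum to at most $\Delta$, with the following property. Every coordinate of a counter-example $\tau(c,c')$ is a root of $Q(\theta_c,\theta_{c'},\cdot)$ for some $Q\in\Q$ for which this univariate polynomial is not zero.
\end{itemize}
\end{defi}

\noindent The learner repeatedly chooses a conjecture $h\in\C$ and receives $\tau(h,c)$, where $c$ is the target, until the answer is $\yes$. As in \cite{MM15,BLMMN26}, it knows the rule that the teacher follows.

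We write $v$ for an upper bound on the VC dimension of the class over the words with at most $\ell$ coordinates. By Sauer's lemma \cite{Sau72}, the languages of $\C$ have at most $(m+1)^v$ different restrictions to any $m$ such words. Throughout, $k,v,\ell\geq1$ and $\Delta\geq2$.

\section{Symbolic Automata with Polynomial Guards}\label{S:automata}

In this section $\Sigma=[0,\infty)^d$.

\begin{defi}[Automaton Class]
A \emph{skeleton} is a symbolic automaton with at most $n$ states whose guards are Boolean combinations of at most $s$ inequalities $p(a,\theta)\geq0$. Each $p$ is a polynomial of degree at most $D$ in the letter $a\in\Sigma$ and the parameters $\theta\in\R^k$. Every state takes its first enabled transition, and its last transition is always enabled. An \emph{automaton class} consists of the pairs formed by one of at most $2^B$ skeletons and a value of $\theta$.
\end{defi}

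\noindent Every such pair is a complete deterministic automaton. For example, the automata with $s$ linear inequalities having arbitrary real coefficients form a class with $k=s(d+1)$, and $B$ is the number of bits needed to write the transition graph and the Boolean formulae.

Once guards are oblique, a set of counter-examples may have no least element. We therefore let the teacher choose letters by a rule.

\begin{defi}[Tame Rule]
A \emph{rule} $\rho$ picks a point $\rho(A)\in A$ from every non-empty semialgebraic set $A\subseteq\Sigma$. A family of rules, one for each $d$, is \emph{tame} if $a=\rho(A)$ is expressed by a first-order formula over the ordered field $\R$, with a predicate symbol for $A$, whose length is polynomial in $d$ and which has a bounded number of quantifier blocks.
\end{defi}

\noindent The \emph{leftmost rule} fixes the coordinates one at a time. From the set of values that can still be completed to a point of $A$, it takes the minimum if there is one. Otherwise it takes the midpoint of the first connected component, or the infimum plus one if that component is unbounded. This rule is a conjunction of $d$ conditions with boundedly many quantifier blocks each, so it is tame. Other tame rules pick a point nearest to the origin, or the center of a largest ball inside $A$, and use the leftmost rule when there are ties or there is no such point.

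A rule $\rho$ defines a teacher $\tau_\rho$. The teacher finds the length of the shortest counter-examples. It then chooses the letters in turn, applying $\rho$ to the set of letters that extend the current prefix toward a counter-example of this length. With the leftmost rule, $\tau_\rho$ returns the least counter-example in length-lexicographic order whenever one exists, as the teacher of \cite{MM15} does.

\begin{prop}[Tame Teachers are Algebraic]\label{pr:tame}
For an automaton class and a tame rule $\rho$, the teacher $\tau_\rho$ is symmetric, of length $\ell=2nd$, and algebraic of some degree $\Delta$. Both $\log\Delta$ and $v$ are bounded by a polynomial in $n,d,k,B$ and $\log(sD)$.
\end{prop}

\begin{proof}
The answer depends only on the symmetric difference of the two languages, so the teacher is symmetric. Two inequivalent deterministic automata with at most $n$ states each are separated by a word of fewer than $2n$ letters.

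Every letter of a counter-example is $\rho(A)$, where $A$ is the set of letters that lead from some pair of states into some set of pairs of states. As a condition on $(a,\theta,\theta')$, such a set is given by one of at most $2^{2B}n^22^{n^2}$ Boolean combinations of $2s$ polynomial inequalities. Fix one of them and an index $j\leq d$, and consider the formula ``$t$ is the $j$-th coordinate of $\rho(A)$'' in the free variables $\theta,\theta',t$.

We use the following theorem of Renegar \cite{Ren92}. A prenex formula with $\omega$ quantifier blocks, $N$ variables and $s'$ polynomials of degree at most $D'$, where $N,s',D'\geq2$, is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(s'D')^{N^{O(\omega)}}$. Let $\Q$ consist of the polynomials obtained in this way from all our formulae. The logarithm of the sum of their degrees is polynomial.

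Now fix $\theta,\theta'$ with $A\neq\emptyset$. Exactly one $t$ satisfies the quantifier-free formula. Some polynomial of that formula must vanish at $t$ without vanishing identically, for otherwise the formula would hold in a neighborhood of $t$. Hence the teacher is algebraic.

Finally, for a fixed skeleton, the classification of $m$ words of at most $2n$ letters is determined by the signs of at most $2nms$ polynomials in $\theta$. These have $(O(nmsD))^k$ sign patterns \cite{War68,GJ95}. If the words are shattered then $2^m\leq2^B(O(nmsD))^k$, which bounds $v$.
\end{proof}

\section{Posterior Sampling and Gradings}\label{S:algorithm}

The learner starts from a probability distribution $\mu$ on $\C$, the \emph{prior}, from which the target is assumed to be drawn. This assumption is removed in Corollary~\ref{co:worst}. At every step the learner draws a conjecture from the conditional distribution of the target given the answers so far. An answer may have probability zero, so conditioning refers to a regular conditional distribution.

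\begin{algorithm}[h]
\caption{Posterior sampling}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Learn}{$\mu$}
\Loop
\State Draw $h$ from $\mu$
\State $x=EQ(h)$
\If{$x=\yes$} \Return $h$ \EndIf
\State $\mu=\mu$ conditioned on $\tau(h,\cdot)=x$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\noindent The one property of Algorithm~\ref{alg:main} that we use is the following. Given the previous queries and answers, the next conjecture and the target are independent and identically distributed.

\begin{exa}\label{ex:plane}
Let $d=2$ and let the target consist of the one-letter words with $a_2\geq\alpha a_1+\beta$, where $(\alpha,\beta)$ is drawn from a density on $(0,\infty)^2$. The teacher uses the leftmost rule. For a conjecture $(\alpha',\beta')$ with $\beta'\neq\beta$, the answer is $(0,\min(\beta,\beta'))$, which reveals $\beta$ with probability $1/2$. Once $\beta$ is known there is no least counter-example. The answer is then $(1,\min(\alpha,\alpha')+\beta)$, which reveals $\alpha$ with probability $1/2$. The two real numbers are found exactly, and the expected number of queries is $5$.\qed
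\end{exa}

In general an answer reveals no single parameter and may be of no use at all. To measure progress we introduce a structure that appears only in the analysis.

\begin{defi}[Grading]\label{de:grading}
A \emph{grading of height $K\geq1$} is a system of \emph{configurations}, one of which is initial. Each configuration $\sigma$ specifies:
\begin{itemize}
\item a \emph{level} in $\{0,\dots,K\}$ for every candidate;
\item a finite set $S_\sigma$ of words with at most $\ell$ coordinates, the \emph{landmarks};
\item for every candidate $h$ and word $x$, a set $X_\sigma(h,x)$ of candidates \emph{exposed} by $(h,x)$.
\end{itemize}
For all $c,c'$ with $x=\tau(c,c')\neq\yes$ we require
\begin{equation}\label{eq:dich}
x\in S_\sigma\quad\text{or}\quad c\in X_\sigma(c',x)\quad\text{or}\quad c'\in X_\sigma(c,x).
\end{equation}
An \emph{update} maps a configuration and a finite list of pairs $(h,x)$ to a new configuration. It raises by one the level of every candidate exposed by some pair in the list, and leaves the other levels unchanged.

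A grading \emph{for horizon $q$} needs to be defined only on the configurations reached by at most $16K$ updates involving at most $q$ pairs in total. Its \emph{width} is a bound on $|S_\sigma|$ over these configurations.
\end{defi}

\begin{prop}[Queries from Gradings]\label{pr:scheme}
Let $\tau$ be symmetric and of length $\ell$. Suppose there is a grading for horizon $q$, of height $K$ and width $m$, with
\begin{equation}\label{eq:q}
q\geq272\,K\,(1+v\log(m+1)).
\end{equation}
Then, for every prior, Algorithm~\ref{alg:main} asks at most $2q$ queries in expectation.
\end{prop}

\begin{proof}
It suffices to show that the algorithm halts within $q$ queries with probability at least $1/2$. Indeed, after $q$ failed queries it behaves as a fresh run whose prior is the current posterior.

We divide the run into \emph{epochs}, during each of which the configuration $\sigma$ is fixed. A candidate is \emph{marked} if it has been exposed by a query of the current epoch. An epoch is \emph{completed} after the first failed query at which the posterior probability of the marked candidates reaches $1/4$. The configuration is then updated with the queries of the epoch. We stop at the answer $\yes$, after $q$ queries, or after $16K$ completed epochs, whichever comes first. Let $T$ be the number of queries asked until then.

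\emph{There are few epochs.} Whether an epoch is completed at a given step is determined by the queries and answers up to that step. If it is completed, the target is marked with conditional probability at least $1/4$, and its level then rises. The level rises at most $K$ times, so the expected number of completed epochs is at most $4K$. The probability of completing $16K$ epochs is therefore at most $1/4$.

\emph{Epochs are short.} Let $\Pi$ be the set of restrictions to $S_\sigma$ of those languages of $\C$ which agree with the target on all the landmarks received as counter-examples in the current epoch. This set is never empty, and it has at most $2^g$ elements, where $g=v\log(m+1)$. Call a query \emph{good} if it is answered $\yes$, or if it at least halves $|\Pi|$, or if it marks the target, which was not marked before. An epoch contains at most $g+1$ good failed queries. So at most $16K(g+1)+1$ of the $T$ queries are good.

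Fix the history before a query. Say that $c'$ \emph{beats} $c$ if the query would be good with conjecture $c'$ and target $c$. We claim that of any two unmarked candidates $c,c'$, one beats the other. By symmetry the answer $x$ is the same in both orders. The claim is clear if $x=\yes$. If $x\in S_\sigma$, then $c$ and $c'$ classify $x$ in opposite ways. One of these two classifications is shared by at most half of $\Pi$, and the candidate that has it is beaten. In the remaining case the claim follows from \eqref{eq:dich}.

The conjecture and the target are independent draws from the posterior, and both are unmarked with probability at least $(3/4)^2$. By exchangeability the query is good with conditional probability at least $9/32>1/4$. Hence
\[
\E[T]\leq4\,(16K(g+1)+1)\leq68K(g+1)\leq q/4,
\]
and $T=q$ has probability at most $1/4$. With probability at least $1/2$, then, we stop because the answer is $\yes$.
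\end{proof}

\section{Learning Languages over Real Alphabets}\label{S:main}

We now construct a grading for an algebraic teacher. The idea is to record a variety containing the parameters of each candidate, and to raise the level whenever an answer cuts this variety. The varieties soon become exponentially numerous in $k$, and each pair of them has its own exceptional values. To keep the width small, we group the varieties into weighted blocks and use as landmarks only the values that are exceptional for a noticeable fraction of the pairs.

A \emph{variety} will mean a non-empty irreducible algebraic subset of $\CC^k$, and a \emph{block} is a finite set of varieties. We use B\'ezout's inequality \cite{Hei83}: if a polynomial $f$ does not vanish identically on a variety $V$, then the irreducible components of $V\cap\{f=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $\deg f\cdot\deg V$. Let $\cut(V,f)$ be the block of these components, and let $\cut(V,f)=\emptyset$ if $f$ vanishes identically on $V$.

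Fix a number $\Lambda\geq1$. The \emph{weight} of a variety is $w(V)=\Lambda^{\dim V}\deg V$, and the weight of a block is the sum of the weights of its members. A non-empty block has weight at least $1$, and
\begin{equation}\label{eq:bezout}
w(\cut(V,f))\leq\frac{\Delta}{\Lambda}\,w(V)\qquad\text{whenever }\deg f\leq\Delta.
\end{equation}
A point \emph{lies on} a block if it belongs to one of its varieties.

\begin{lem}[Dichotomy]\label{le:dich}
Let $\tau$ be algebraic of degree $\Delta$ and let $U,U'$ be blocks. There is a set $N(U,U')$ of at most $\Delta\Lambda^2$ numbers, and for every real $t\notin N(U,U')$ there are blocks
\begin{align*}
&Z(V',\theta',t)\ \text{ of weight at most }\tfrac{\Delta+1}{\Lambda}\,w(U),&&\text{for }\theta'\in V'\in U',\\
&Z'(V,t)\ \text{ of weight at most }\tfrac{\Delta+1}{\Lambda}\,w(U'),&&\text{for }V\in U,
\end{align*}
with the following property. If $\theta_c\in V\in U$, $\theta_{c'}\in V'\in U'$, and $t\notin N(U,U')$ is a coordinate of $\tau(c,c')$, then $\theta_c$ lies on $Z(V',\theta_{c'},t)$ or $\theta_{c'}$ lies on $Z'(V,t)$.
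\end{lem}

\begin{proof}
For $V\in U$ and $V'\in U'$, let $P_{V,V'}$ be the product of the polynomials of $\Q$ that do not vanish identically on $V\times V'\times\CC$. It has degree at most $\Delta$. Since $V\times V'\times\CC$ is irreducible, the product does not vanish identically there either. So we can choose $u_{V,V'}\in V$ and $u'_{V,V'}\in V'$ such that $P_{V,V'}(u_{V,V'},u'_{V,V'},\cdot)$ is a non-zero polynomial. Let $N(V,V')$ be its set of roots, of which there are at most $\Delta$.

For a number $t$, put $U_t(V')=\{V\in U:t\in N(V,V')\}$, and define
\[
N(U,U')=\Bigl\{t:\sum_{V'\in U'}w(V')\,w(U_t(V'))>\frac{w(U)\,w(U')}{\Lambda^2}\Bigr\}.
\]
Summed over all $t$, the left-hand sides total at most $\Delta\,w(U)\,w(U')$. Hence $|N(U,U')|\leq\Delta\Lambda^2$.

Let $t\notin N(U,U')$. Call $V'\in U'$ \emph{heavy} if $w(U_t(V'))>w(U)/\Lambda$. By Markov's inequality the heavy varieties have total weight at most $w(U')/\Lambda$. We define the two blocks as follows.
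\begin{itemize}
\item $Z(V',\theta',t)$ is the union of the blocks $\cut(V,P_{V,V'}(\cdot,\theta',t))$ over $V\in U$, together with $U_t(V')$ if $V'$ is not heavy.
\item $Z'(V,t)$ is the union of the blocks $\cut(V',P_{V,V'}(u_{V,V'},\cdot,t))$ over $V'\in U'$, together with all the heavy varieties.
\end{itemize}
The bounds on their weights follow from \eqref{eq:bezout}.

Now let $c,c',V,V',t$ be as in the statement. Suppose first that $t\in N(V,V')$. If $V'$ is heavy, then it belongs to $Z'(V,t)$. If not, then $V\in U_t(V')\subseteq Z(V',\theta_{c'},t)$. In both cases we are done.

Suppose that $t\notin N(V,V')$, and drop the subscripts of $P,u,u'$. Thus $P(u,u',t)\neq0$. The teacher is algebraic, so $t$ is a root of a non-zero polynomial $Q(\theta_c,\theta_{c'},\cdot)$ with $Q\in\Q$. This $Q$ does not vanish identically on $V\times V'\times\CC$, so it is a factor of $P$, and
\[
P(\theta_c,\theta_{c'},t)=0.
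\]
If $P(\cdot,\theta_{c'},t)$ does not vanish identically on $V$, then $\theta_c$ lies on $\cut(V,P(\cdot,\theta_{c'},t))$. Otherwise $P(u,\theta_{c'},t)=0$, because $u\in V$. The polynomial $P(u,\cdot,t)$ is non-zero at $u'\in V'$, so $\theta_{c'}$ lies on $\cut(V',P(u,\cdot,t))$.
\end{proof}

\begin{thm}[Learning from an Algebraic Teacher]\label{th:main}
Let $\C$ be a class with $k$ parameters and VC dimension at most $v$. Let the teacher be symmetric, of length $\ell$, and algebraic of degree $\Delta$. For every prior, Algorithm~\ref{alg:main} identifies the language of the target exactly, after
\[
O\bigl(k\,v\,\ell\,\log(k\,v\,\ell\,\Delta)\bigr)
\]
queries in expectation. The implied constant is absolute.
\end{thm}

\begin{proof}
Fix a horizon $q$, and put $\lambda=4q\ell\Delta$ and $\Lambda=\lambda^2$. A configuration consists of blocks $U_0,U_1,\dots$ and of a level for every candidate. A candidate $c$ of level $i$ also has a \emph{home} $V(c)\in U_i$ with $\theta_c\in V(c)$. Initially $U_0=\{\CC^k\}$, the other blocks are empty, and all levels are $0$. The landmarks are the words with at most $\ell$ coordinates, all of which belong to $\bigcup_{i,j}N(U_i,U_j)$.

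Let $h$ have level $j$ and let $x$ be a word with at most $\ell$ coordinates. For each $i$, let $Y_i(h,x)$ be the union, over the coordinates $t$ of $x$, of the following blocks from Lemma~\ref{le:dich}:
\begin{itemize}
\item $Z(V(h),\theta_h,t)$ for the pair $(U_i,U_j)$, if $t\notin N(U_i,U_j)$;
\item $Z'(V(h),t)$ for the pair $(U_j,U_i)$, if $t\notin N(U_j,U_i)$.
\end{itemize}
Then
\begin{equation}\label{eq:Y}
w(Y_i(h,x))\leq\frac{2\ell(\Delta+1)}{\Lambda}\,w(U_i)\leq\frac{w(U_i)}{q\lambda}.
\end{equation}
A candidate $c$ of level $i$ is exposed by $(h,x)$ if $\theta_c$ lies on $Y_i(h,x)$. Longer words expose nothing. An update adds to each $U_{i+1}$ the blocks $Y_i(h,x)$ of all the pairs in its list. Each exposed candidate moves up one level, and takes as its new home one of the added varieties that contains its parameters.\footnote{The number and the degrees of the varieties are bounded in terms of $q$, so they range over finitely many semialgebraic families. By definable choice, all the selections made here and in Lemma~\ref{le:dich} can be taken to be Borel. For discrete priors, which are all that Corollary~\ref{co:worst} needs, the question does not arise.}

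We check \eqref{eq:dich}. Let $c$ and $c'$ have levels $i$ and $j$, and suppose that the counter-example $x=\tau(c,c')$ is not a landmark. Then $x$ has a coordinate outside $N(U_i,U_j)$. By Lemma~\ref{le:dich}, $\theta_c$ lies on $Y_i(c',x)$ or $\theta_{c'}$ lies on $Y_j(c,x)$, as required.

The block $U_0$ never changes and has weight $\lambda^{2k}$. At most $q$ pairs contribute to $U_{i+1}$, so \eqref{eq:Y} and induction on $i$ give $w(U_i)\leq\lambda^{2k-i}$ at all times. The blocks with $i>2k$ are therefore empty, and the grading has height $2k$. Its width is at most
\[
m=\bigl(1+(2k+1)^2\Delta\lambda^4\bigr)^\ell,
\]
so $\log(m+1)=O(\ell\log(kq\ell\Delta))$. Condition \eqref{eq:q} holds for $q=\lceil C\,kv\ell\log(kv\ell\Delta)\rceil$ with a large enough absolute constant $C$, and Proposition~\ref{pr:scheme} applies.
\end{proof}

Since the bound is the same for all priors, it also holds in the worst case.

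\begin{cor}[Worst-Case Targets]\label{co:worst}
Under the assumptions of Theorem~\ref{th:main}, every finite $W\subseteq\C$ has a randomized learner that makes conjectures in $W$ and meets the bound of that theorem, in expectation, on every target in $W$. The bound does not depend on $|W|$.
\end{cor}

\begin{proof}
There are finitely many deterministic strategies that make conjectures in $W$ and never repeat one. For each prior on $W$, Algorithm~\ref{alg:main} is a mixture of such strategies, so one of them meets the bound on average over that prior. By von Neumann's minimax theorem, some mixture meets it on every target.
\end{proof}

\noindent No bound on the precision has to be known in advance. Given finite sets $W_1\subseteq W_2\subseteq\cdots$, run their learners in turn, each for twice its expected number of queries. From the first $W_i$ that contains the target onward, every run succeeds with probability at least $1/2$. The cost is thus multiplied by $O(i)$, and the sets may grow as fast as we like. For rational constants of $b$ bits the factor can be made $O(\log^*b)$, for instance.

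\begin{cor}[Automata with Polynomial Guards]\label{co:automata}
For every tame rule, an automaton class is learned exactly with an expected number of equivalence queries polynomial in $n,d,k,B$ and $\log(sD)$. This holds on average for every prior, and in the worst case for every finite set of targets.
\end{cor}

\begin{proof}
Combine Proposition~\ref{pr:tame} with Theorem~\ref{th:main} and Corollary~\ref{co:worst}.
\end{proof}

\noindent Because the bound is polynomial in $\log(sD)$, the corollary reaches well beyond finite automata. Suppose that a program decides membership of $a\in\Sigma$ with $r$ additions, subtractions, multiplications and comparisons on $a$ and $\theta$. It then defines a single guard with $s,D\leq2^{O(r)}$, which is learned with a number of queries polynomial in $r,d$ and $k$. This covers ReLU networks with unknown real weights. It also covers timed automata and register automata with unknown constants, restricted to words of a given length, when the whole word is regarded as one letter.

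\section{Learning Languages over O-minimal Alphabets}\label{S:omin}

In this section \emph{definable} refers to an o-minimal expansion of the real field. An example is the field with the exponential function \cite{Wil96}, in which guards may use exponentials, logarithms and sigmoids. We assume that $\C$ is a definable subset of $\R^k$, that membership of words with at most $\ell$ coordinates is definable, and that $\tau$ is definable, symmetric and of length $\ell$. This is the case for finitely many skeletons with definable guards, when the teacher applies the leftmost rule.

We use three standard facts \cite{vdD98}.
\begin{itemize}
\item The dimension of the members of a definable family is a definable function of the index.
\item If the non-empty fibers of a definable map all have dimension $j$, then the dimension of its domain is $j$ plus the dimension of its image.
\item The finite members of a definable family have bounded size.
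\end{itemize}
Moreover, definable families have finite VC dimension \cite{Las92}.

For non-empty definable $V,V'\subseteq\C$, a candidate $h$ and a word $x$, put
\begin{align*}
F(V,h,x)&=\{c\in V:\tau(c,h)=x\},\\
A(V,V',x)&=\{c\in V:\dim F(V',c,x)=\dim V'\},\\
S(V,V')&=\{x:\dim A(V',V,x)=\dim V'\}.
\end{align*}
Let $Z(V,V',h,x)$ consist of those of the two sets $F(V,h,x)$ and $A(V,V',x)$ that are non-empty and of dimension less than $\dim V$.

\begin{lem}[Definable Dichotomy]\label{le:omin}
The set $S(V,V')$ is finite. Let $c\in V$ and $c'\in V'$, and let $x=\tau(c,c')$ be a word outside $S(V,V')$. Then $c$ belongs to a member of $Z(V,V',c',x)$, or $c'$ belongs to a member of $Z(V',V,c,x)$.
\end{lem}

\begin{proof}
For fixed $c'$, the sets $F(V,c',x)$ are fibers of a definable map on $V$, so only finitely many of them have dimension $\dim V$. Hence the set $\{(c',x):c'\in A(V',V,x)\}$ has dimension at most $\dim V'$. Its fibers over the points of $S(V,V')$ have dimension $\dim V'$, so $S(V,V')$ is finite.

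We have $c\in F(V,c',x)$. If this set has dimension less than $\dim V$, we are done. Otherwise $c'\in A(V',V,x)$, and this set has dimension less than $\dim V'$ because $x\notin S(V,V')$.
\end{proof}

\begin{thm}[Learning from a Definable Teacher]\label{th:omin}
There is a constant, depending only on the class and the teacher, that bounds the expected number of queries of Algorithm~\ref{alg:main} for every prior. The same constant bounds the worst-case expected number of queries of a randomized learner on each finite subclass.
\end{thm}

\begin{proof}
A configuration is a finite list of definable sets, with a home $V(c)\ni c$ in the list for every candidate. Initially the list contains only $\C$. The landmarks are the elements of the sets $S(V,V')$ for $V,V'$ in the list. A candidate $c$ is exposed by $(h,x)$ if it belongs to a member of $Z(V(c),V(h),h,x)$. An update appends the members of $Z(V,V(h),h,x)$, for every $V$ in the list and every pair $(h,x)$, and moves each exposed candidate to the first new set that exposed it.

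Lemma~\ref{le:omin} gives \eqref{eq:dich}. The dimension of the home drops at every move, so the height is $k$. The sets obtained in at most $16k$ updates belong to finitely many definable families, which do not depend on the horizon $q$. Hence $|S(V,V')|\leq C$ for a constant $C$. An update multiplies the length of the list by at most $1+2q$, so the width is at most $C(1+2q)^{32k}$. The right-hand side of \eqref{eq:q} is thus $O(\log q)$, and \eqref{eq:q} holds for large $q$. The second claim follows as in Corollary~\ref{co:worst}.
\end{proof}

The same dichotomy shows that every individual target can be found, however transcendental its constants, by a learner that does not know the teacher's rule.

\begin{thm}[Every Target is Found]\label{th:halt}
Suppose that the structure has a countable language, and that the class and the teacher are definable without parameters. Consider a learner that, by dovetailing, eventually conjectures every candidate definable from the answers it has received. This learner halts on every target.
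\end{thm}

\begin{proof}
Suppose that it runs forever on a target $c$. Let $\mathbb F$ be the field of numbers definable from all the answers. Let $V\subseteq\C$ be an $\mathbb F$-definable set containing $c$, of the least possible dimension $j$. The set $S(V,V)$ is finite and $\mathbb F$-definable, so its coordinates lie in $\mathbb F$. The set $V_0$ of those candidates in $V$ that agree with $c$ on $S(V,V)$ is therefore $\mathbb F$-definable. It contains $c$, so it has dimension $j$.

Write $h\succ c'$ if $\tau(h,c')=\yes$ or $c'$ belongs to a member of $Z(V,V,h,\tau(h,c'))$. By Lemma~\ref{le:omin}, any two elements of $V_0$ are related in at least one direction. Let
\[
G=\{c'\in V_0:\dim\{h\in V_0:h\succ c'\}<j\}.
\]
On $G\times G$, the relation $\succ$ and its converse each have dimension less than $2j$, and together they cover $G\times G$. Hence $\dim G<j$. Since $G$ is $\mathbb F$-definable, $c\notin G$.

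The set $\{h\in V_0:h\succ c\}$ thus has dimension $j$. It has non-empty interior in some $j$-dimensional cell of an $\mathbb F$-definable cell decomposition of $V_0$. A coordinate projection maps this cell homeomorphically onto an open subset of $\R^j$. Taking a point with rational projection, we obtain $h\succ c$ with all its coordinates in $\mathbb F$. The learner conjectures $h$ at some time and receives a word $x$ with coordinates in $\mathbb F$. Then $c$ belongs to a member of $Z(V,V,h,x)$. This set is $\mathbb F$-definable and has dimension less than $j$, a contradiction.
\end{proof}

\section{On Complexity}\label{S:complexity}

We show that the bound of Theorem~\ref{th:main} is optimal and that both assumptions on the teacher are needed. The tool is a mistake-tree argument in the style of \cite{Lit88,BBS00}.

\begin{lem}[Ordered Trees]\label{le:tree}
Let the teacher return the first counter-example in some well-order of the words. Consider a complete binary tree of depth $R$, with languages at the leaves and words at the internal nodes. Suppose that, at each node labeled $x$, the languages below the node agree on all words before $x$, and those in its left subtree differ on $x$ from those in its right subtree. For a uniformly random leaf, every learner needs at least $R/2$ queries in expectation, even if it may conjecture arbitrary languages.
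\end{lem}

\begin{proof}
Suppose the learner knows that the target is uniformly distributed below some node. A conjecture defines a branch from this node, by following at each word the side with which it agrees. Tell the learner the subtree into which the target goes when it first leaves this branch, or the leaf if it never does. This determines the answer of the teacher, and the target is uniformly distributed in that subtree. The depth increases by at most $2$ in expectation, and the answer can be $\yes$ only when depth $R$ is reached.
\end{proof}

\begin{thm}[Optimality]\label{th:lower}
For all $k,v,\ell$ and $\Delta\geq(2kv\ell)^2$, there are a finite class and a teacher that satisfy the assumptions of Theorem~\ref{th:main}, and for which every learner needs at least $\frac14kv\ell\log\Delta$ queries in expectation under the uniform prior.
\end{thm}

\begin{proof}
Let $\Sigma=\R$ and $b=\lfloor\log(\Delta/(kv))\rfloor\geq\frac12\log\Delta$. Take a complete binary tree of depth $kv\ell b$. Divide each branch into $k$ \emph{stages}, and each stage into $v$ \emph{rounds} of $\ell b$ steps. Give the nodes at which stages begin distinct \emph{offsets}, all of them multiples of $v2^b$. The parameter $\theta_j$ of a leaf is the offset of the $j$-th stage of its branch.

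Fix a labeling of the internal nodes of a tree of depth $\ell b$ by distinct words in $\{0,\dots,2^b-1\}^\ell$. In round $i\in\{0,\dots,v-1\}$ of a stage with offset $z$, use this labeling with $z+i2^b$ added to every letter. The language of a leaf consists of the words at which its branch turns right. Each word that occurs determines its stage, its round and its depth in the round. Order the words by these three indices, breaking ties arbitrarily, and let the teacher return the first counter-example. Lemma~\ref{le:tree} gives the bound $kv\ell b/2$.

The teacher is symmetric and of length $\ell$. For two leaves it returns the word at which their branches part. The letters of this word have the form $\theta_j+a$ with $j\leq k$ and $0\leq a<v2^b$, so the teacher is algebraic of degree $kv2^b\leq\Delta$.

A shattered set is contained in one language, so it lies along one branch. It cannot meet two stages, because a language that contains the later word has its whole earlier path determined. It cannot contain two words of one round, because a language that contains the deeper word also contains the other. So the VC dimension is at most $v$.
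\end{proof}

\begin{prop}[Both Assumptions are Needed]\label{pr:needed}
For every $R$, each of the following problems has one parameter and VC dimension one, and requires $\Omega(R)$ queries in expectation:
\begin{enumerate}
\item learning a guard $a\geq\theta$ with $\theta\in\{1,\dots,2^R\}$, from a certain teacher that is algebraic of degree $2$ but not symmetric;
\item learning a guard $a_2>\alpha a_1$ over $\Sigma=\N^2$, where $\alpha$ is a rational number of $O(R)$ bits, from least counter-examples.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Given the conjecture $\theta'$, the teacher answers $\theta'$ if $\theta>\theta'$, and $\theta'-1$ if $\theta<\theta'$. Each query has three possible outcomes, and there are $2^R$ targets.

(2) Take the Stern--Brocot tree of $(0,1)$ down to depth $R$. Label the node with fraction $y/z$ by the letter $(z,y)$, and place at each leaf the mediant of its interval. The slopes below a node lie in an open interval in which $y/z$ is the only fraction with denominator at most $z$. Their guards therefore agree on all letters that precede $(z,y)$ lexicographically, and the letter $(z,y)$ separates the two subtrees. Lemma~\ref{le:tree} applies.
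\end{proof}

\noindent The second item should be compared with Example~\ref{ex:plane}. With least counter-examples, the cost of an oblique guard is constant over the reals, but it grows with the precision over the integers, where the answers involve rounding and so have unbounded degree.

Finally, the finiteness of $W$ in Corollary~\ref{co:worst} cannot simply be omitted. For the guards $a\geq\theta$ with $\theta\in\N$ and the least counter-example, a conjecture $\theta'<\theta$ only receives the answer $\theta'$. Hence no number of queries suffices for all targets. The algorithm of \cite{MM15} avoids this by starting from a conjecture that has no threshold at all.

\section{Conclusion}

Learning at a cost independent of the alphabet was discovered for intervals and minimal counter-examples. We have shown that it holds for all semialgebraic guards, in every dimension, and for every teacher that selects its counter-examples by a tame rule. With a symmetric algebraic teacher the cost of exact identification is governed by the VC dimension, and we have determined it up to a constant factor when $\Delta\geq(2kv\ell)^2$.

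Two problems remain. The first is computational. Sampling from the posterior is expensive in general, and it would be valuable to know for which guards the leftmost rule admits a learner running in polynomial time. The second concerns what the learner must know. Theorem~\ref{th:halt} needs no knowledge of the teacher's rule but gives no bound on the number of queries, and we do not know for which families of rules a single learner can achieve a polynomial one.

\end{document}
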